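\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\FDR}{\mathrm{FDR}}

\title{A Pessimistic-Optimistic Algorithm for Online False Discovery Rate\\ Control that Matches Benjamini--Hochberg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online multiple testing, where each hypothesis is rejected or accepted irrevocably on arrival and the false discovery rate (FDR) must be at most $\alpha$ in every round. We show that an online algorithm can make almost the same decisions as the offline Benjamini--Hochberg (BH) procedure. Our pessimistic-optimistic algorithm has two guarantees. First, its FDR is at most $\alpha$ in {\em every} round, for independent $p$-values with arbitrary non-null distributions. Second, for i.i.d.\ $p$-values with a concave distribution function that is steep at zero, it disagrees with BH on only $O(\sqrt n)$ of the first $n$ hypotheses in expectation. It knows neither the distribution nor $n$. No online procedure does better than $\Omega(\sqrt n)$, and monotone rules of the LORD type cannot do better than $\tilde\Omega(n^{2/3})$ in the worst case. The FDR guarantee comes from a vanishing tightening of the error budget and does not require monotone test levels. It therefore holds when the levels are proposed by an {\em arbitrary} learner, and it lets us match Storey's adaptive procedure and the best context-dependent rule in a given class as well.
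\end{abstract}

\section{Introduction}
Hypotheses arrive one at a time in A/B testing, platform clinical trials and anomaly monitoring, and each must be decided before the later ones are seen. Procedures that control the false discovery rate in this setting are generally less powerful than their offline counterparts \cite{ZJRJ20}. This paper asks whether that loss is necessary.

In round $t=1,2,\dots$, the tester sees a context $x_t$, which may be empty, and chooses a level $\alpha_t\in[0,1)$ using $x_t$ and the past. It then sees a $p$-value $p_t$ and rejects the $t$th hypothesis if $p_t\le\alpha_t$. It is never told which hypotheses are null. Let $\mathcal R_n$ be the set of rejections in the first $n$ rounds, let $R_n=|\mathcal R_n|$, and let $V_n$ be the number of nulls in $\mathcal R_n$. Let $\mathcal R_n^{\rm off}$ be the set that the offline BH procedure \cite{BH95}, or Storey's adaptive version \cite{STS04}, rejects when given $p_1,\dots,p_n$ at once. The goal is to keep the {\em disagreement} small under an {\em anytime FDR constraint}:
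\begin{align}
\text{minimize }\ &\mathcal D(n)=\E\left|\mathcal R_n\,\triangle\,\mathcal R_n^{\rm off}\right| \label{eq:obj}\\
\text{subject to: }\ &\FDR(\tau)=\E\left[\frac{V_\tau}{R_\tau\vee1}\right]\le\alpha,\quad\forall\,\tau\ge1. \label{eq:fdr}
\end{align}
The disagreement bounds the expected difference in the number of discoveries, and also in the number of true discoveries. We evaluate \eqref{eq:obj} on i.i.d.\ streams. We require \eqref{eq:fdr} on all independent streams, however nonstationary, which is the setting of the original guarantee for BH.

\subsection*{Anytime FDR constraints}
Several error criteria are used in online testing. The {\em marginal} FDR \cite{FS08,AR14} is a ratio of expectations, so bounding it is a linear cumulative constraint. The {\em posterior} FDR \cite{GSW23,ACSZ24} is also linear, but it presupposes a Bayesian model for the stream. Constraint \eqref{eq:fdr} is harder to handle, because its denominator is random and depends on all decisions made after a false rejection.

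The standard way to obtain \eqref{eq:fdr} is through monotonicity \cite{JM18,RYWJ17}. We call a procedure a {\em monotone wealth rule} if
\begin{equation}
\text{each $\alpha_t$ is nonincreasing in each of $p_1,\dots,p_{t-1}$,}\quad\text{and}\quad \sum_{t\le\tau}\alpha_t\le\alpha(R_\tau\vee1)\ \text{ for all }\tau. \label{eq:monotone}
\end{equation}
LORD++ \cite{RYWJ17} is of this form, and SAFFRON \cite{RZWJ18} and ADDIS \cite{TR19} use analogous conditions with adaptive charges. Monotonicity is an obstacle to learning. Fitted levels are seldom monotone in the data, and capping a monotone estimate at the remaining budget can destroy the property. It has remained open, as far as we know, whether any online procedure satisfying \eqref{eq:fdr} reproduces BH on an unknown distribution, and at what rate.

\subsection*{Main Contributions}
We show that the optimal rate is $\mathcal D(n)=\Theta(\sqrt n)$. Our algorithm satisfies \eqref{eq:fdr} with no error term and no burn-in period, and it has $\mathcal D(n)=O(\sqrt n)$ against either BH or Storey's procedure (Theorem \ref{thm:main}).

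Three lower bounds complement this (Theorem \ref{thm:lower}). Every online procedure has disagreement $\Omega(\sqrt n)$. Every monotone wealth rule has worst-case disagreement $\tilde\Omega(n^{2/3})$, so no tuning within that framework attains the optimal rate. Finally, sublinear disagreement is impossible if \eqref{eq:fdr} must hold for all conditionally valid $p$-values.

The design follows the pessimistic-optimistic method of Liu, Li, Shi and Ying \cite{LLSY21} for bandits with anytime cumulative constraints. They tighten the constraint by $\epsilon_t\asymp t^{-1/2}$ in round $t$. The accumulated tightening absorbs the fluctuations of a virtual queue, which makes the violation zero, and Slater's condition limits the price to $O(\sqrt n)$. For the FDR, the relevant clock is the number of discoveries, which is random and correlated with the errors. Our main new step is to run the tightening on the clock of a monotone {\em shadow test}. Only the clock then has to be monotone, and the levels can be arbitrary.

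\subsection*{Related Work}
Online testing began with alpha-investing \cite{FS08,AR14}; see \cite{RWR23} for a survey. Javanmard and Montanari \cite{JM18} proved FDR control for monotone rules and used a renewal argument to show that LORD makes linearly many discoveries. Our shadow test is the simplest version of their LORD rule. The first inequality of Lemma \ref{lem:moments} is a form of the super-uniformity lemma of \cite{JM18,RYWJ17}, and our adaptive charge is that of SAFFRON \cite{RZWJ18}. Convergence of the offline threshold (Lemma \ref{lem:baseline}) is classical \cite{GW02,STS04}.

Other work narrows the gap to BH by relaxing the online model, either by testing in batches \cite{ZJRJ20} or by allowing acceptances to be reversed \cite{FXR24}. Chen and Arias-Castro \cite{CA21} showed that LORD matches BH to first order in a sparse regime with growing signal strength. Here the distribution is fixed and the power is typically bounded away from one. Xu and Ramdas \cite{XR22} avoid monotonicity through the time-uniform bounds of \cite{KR20}. Their guarantee allows more dependence but gives up a constant factor in the level. Hao et al.\ \cite{HZKW26} find a linear barrier for a regret measured against the true labels, which is a different benchmark.

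Closest in aim are \cite{GSW23,ACSZ24}. Gang, Sun and Wang \cite{GSW23} learn a threshold on estimated local false discovery rates. Their data-driven guarantee is asymptotic and model-based, and has no rate for the power. Ao et al.\ \cite{ACSZ24} obtain $O(\sqrt n)$ regret, and $O(\log^2n)$ for discrete distributions, when the exact posterior null probabilities are observed and their distribution is known. Neither gives the frequentist finite-sample guarantee \eqref{eq:fdr}. Context-dependent levels were studied in \cite{CK20}, with FDR control under a monotonicity condition.

\medskip
\noindent{\bf Notation.} We write $y\vee z=\max\{y,z\}$ and $y^+=y\vee0$. The symbol $\triangle$ denotes symmetric difference, and $\tilde\Omega$ hides a power of $\log n$. The history $\mathcal F_t$ consists of the first $t$ rounds and any internal randomness, which is independent of the data. Constants $C,c>0$ do not depend on $n$ and may change between lines. Appendix \ref{app:notation} lists the main symbols.

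\section{A Pessimistic-Optimistic Algorithm}\label{sec:alg}
Fix $\alpha\in(0,1/2]$ and $\lambda\in\{0\}\cup[\alpha,1/2]$. The choice $\lambda=0$ targets BH, and $\lambda>0$ targets Storey's procedure. With $\hat G_n$ the empirical distribution function of $p_1,\dots,p_n$, the offline procedure is
\begin{equation}
\hat q_n=\max\{u\in[0,\bar u]:\hat\pi_nu\le\alpha\hat G_n(u)\},\qquad \mathcal R_n^{\rm off}=\{t\le n:p_t\le\hat q_n\}. \label{eq:offline}
\end{equation}
For $\lambda=0$ we take $\bar u=\alpha$ and $\hat\pi_n=1$. For $\lambda>0$ we take $\bar u=\lambda$ and $\hat\pi_n=(1+\#\{t\le n:p_t\ge\lambda\})/((1-\lambda)n)$.

The natural online level is the offline threshold of the data seen so far. It is accurate on i.i.d.\ streams, but it keeps spending after the signals stop. We therefore treat it as a {\em proposal} and surround it with three components.
\begin{itemize}[leftmargin=*]
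\item {\em A shadow test.} Let $a=\alpha/3$ and $\gamma_j=1/\log_2(j+1)-1/\log_2(j+2)$ for $j\ge1$. The $\gamma_j$ are decreasing and sum to one. The shadow level is $\ell_t=a\gamma_{t-s}$, where $s<t$ is the last round with $p_s\le\ell_s$, and $s=0$ if there is none. Let $S_t=\#\{s\le t:p_s\le\ell_s\}$. For $i\ge0$, {\em cycle} $i$ consists of the rounds $t$ with $S_{t-1}=i$. Following the shadow test for a whole cycle costs at most $a$ and earns one discovery. It thus plays the role of Slater's strictly feasible policy.
\item {\em A tightened budget.} Let $i_0=\lceil4/\alpha\rceil$ and $g(i)=\alpha^{-1/2}(i\vee i_0)^{-3/2}$. With $r\ge i_0$ actual and $i\ge i_0$ shadow discoveries, the total charge may be at most
\begin{equation}
B(r,i)=\frac{\alpha-\frac12\sqrt{\alpha/r}}{1/r+g(i)}. \label{eq:budget}
\end{equation}
When $r$ and $i$ are comparable, this is the usual budget $\alpha r$ less $\Theta(\sqrt r)$.
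\item {\em A virtual queue.} The unspent budget $Q_i$ at the start of cycle $i$ decides whether proposals are used in that cycle.
\end{itemize}

In round $t$, a {\em learner} supplies an $\mathcal F_{t-1}$-measurable function $b_t$ from contexts to $[0,1/2]$. The {\em default learner} ignores contexts. It proposes $b_1=0$ and $b_t=\hat q_m$ for $t\ge 2$, where $m$ is the largest power of two with $m<t$.

\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf A Pessimistic-Optimistic Algorithm for Online Testing}
\vspace{0.1in}\hrule\vspace{0.1in}
\noindent{\bf Initialization:} $A_0=R_0=S_0=0$.

\noindent For $t=1,2,\dots$, with $i=S_{t-1}$:
\begin{itemize}[leftmargin=*]
\item {\bf Queue Check (Pessimistic):} If $t$ is the first round of cycle $i$, classify the cycle. It is {\em open} if
$$i\ge i_0\quad\text{and}\quad Q_i:=B(R_{t-1},i)-A_{t-1}\ge\sqrt i+1,$$
and {\em closed} otherwise. An open cycle is {\em tied} if $R_{t-1}=i$. The {\em window} of an open cycle is its first $\lfloor\sqrt i\rfloor$ rounds, or the whole cycle if that is shorter.
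\item {\bf Proposal (Optimistic):} Obtain $b_t$ from the learner and observe $x_t$.
\item {\bf Test:} Reject if $p_t\le\alpha_t$, where
$$\alpha_t=\begin{cases}b_t(x_t)&\text{in the window of an open cycle that is not tied},\\ b_t(x_t)\vee\ell_t&\text{in the window of a tied cycle},\\ \ell_t&\text{in all other rounds}.\end{cases}$$
\item {\bf Update:} Update $R_t$ and $S_t$, and set $A_t=A_{t-1}+c_t$ with charge
$$c_t=\frac{\alpha_t\,\I(p_t\ge\lambda_t)}{1-\lambda_t},\qquad\text{where $\lambda_t=\lambda$ in a window and $\lambda_t=0$ otherwise.}$$
\end{itemize}
\hrule\vspace{0.15in}

Apart from the learner, each round takes constant time. The default learner sorts the data once per doubling, so $n$ rounds take $O(n\log n)$ time in total.

\section{Main Results: Disagreement and FDR Bounds}
We first give the baseline and the assumptions. We then state the guarantees of the algorithm, followed by the lower bounds.

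\subsection{Baselines and Assumptions}
The FDR bound uses only the first assumption, and the disagreement bound uses only the second.

\begin{assumption}\label{ass:valid}
Conditionally on all contexts and on the set of nulls, the $p$-values are independent, and each null $p$-value satisfies $\Pp(p_t\le u)\le u$ for all $u\in[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:iid}
The pairs $(x_t,p_t)$ are i.i.d. The distribution function $G$ of $p_t$ is continuous, strictly increasing and concave on $[0,1]$, with $G(0)=0$ and $G(u)/(u\log^2(1/u))\to\infty$ as $u\downarrow0$.
\end{assumption}

Assumption \ref{ass:iid} covers mixtures of uniform nulls with any positive fraction of one-sided Gaussian alternatives of any mean $\nu>0$. For these, $G(u)/u=\exp((\nu+o(1))\sqrt{2\log(1/u)})$. It also covers
\begin{equation}
G_\theta(u)=(1-\theta)u+\theta\sqrt u,\qquad0<\theta<1. \label{eq:family}
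\end{equation}
Some steepness at zero is needed by every rule that obeys the budget in \eqref{eq:monotone}. The levels of such a rule sum to at most $\alpha$ while it has no discovery. If $G(u)/u$ is bounded, it therefore never rejects with positive probability.

\medskip
\noindent{\bf Baseline:} The population version of \eqref{eq:offline} is
$$q^*=\max\{u\in[0,\bar u]:\pi u\le\alpha G(u)\},\qquad\pi=\frac{1-G(\lambda)}{1-\lambda}\in(0,1].$$
The offline procedure is close to the fixed threshold $q^*$, as the next lemma records. Its proof is in Appendix \ref{app:baseline}.

\begin{lemma}\label{lem:baseline}
Under Assumption \ref{ass:iid}, we have $q^*>0$ and $|G(u)-G(q^*)|\le|u-q^*|/q^*$ for all $u\in[0,1]$. Moreover,
$$\E|\hat q_n-q^*|\le\frac C{\sqrt n}\qquad\text{and}\qquad\E\left|\mathcal R_n^{\rm off}\,\triangle\,\{t\le n:p_t\le q^*\}\right|\le C\sqrt n.$$
\end{lemma}

\subsection{Disagreement and FDR Bounds}
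\begin{theorem}\label{thm:main}
The algorithm of Section \ref{sec:alg} has the following guarantees for every $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption \ref{ass:iid} and with the default learner, $\mathcal D(n)\le C\sqrt n$, where $C$ depends only on $G$, $\alpha$ and $\lambda$.
\item Under Assumption \ref{ass:valid} and with any learner, $\FDR(n)\le\alpha$.
\end{enumerate}
\end{theorem}

Part (a) compares a single run with the offline procedure at all horizons. If a fixed positive fraction of the hypotheses is non-null, the two average powers differ by $O(n^{-1/2})$. Part (b) allows the non-null $p$-values to have any distributions and any positions. A poorly specified learner can cost power, but it cannot cause a violation of \eqref{eq:fdr}.

\subsection{Sharpness of the Bounds}
The lower bounds concern BH ($\lambda=0$) without contexts. We write $\mathcal D_\theta(n)$ for the disagreement when $G=G_\theta$. The proof is in Appendix \ref{app:lower}.

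\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=(\alph*)]
\item Let $G$ satisfy Assumption \ref{ass:iid} and be differentiable at $q^*$. For all large $n$, every online procedure has $\mathcal D(n)\ge c\sqrt n$, even if it knows $G$ and $n$.
\item For all large $n$, every monotone wealth rule has
$$\sup_{\theta\in[1/4,3/4]}\mathcal D_\theta(n)\ge c\,n^{2/3}(\log n)^{-1/3}.$$
\item Suppose an online procedure has $\mathcal D_\theta(n)=o(n)$ for every $\theta\in(0,1)$. Then it violates \eqref{eq:fdr} on some stream whose null $p$-values satisfy $\Pp(p_t\le u\mid\mathcal F_{t-1})\le u$ for all $u$.
\end{enumerate}
\end{theorem}

\noindent{\bf Monotonicity.} The constant in Theorem \ref{thm:main}(a) is bounded over $\theta\in[1/4,3/4]$, as noted in Section \ref{sec:disagree}. Part (b) is therefore a polynomial separation between our algorithm and the whole class \eqref{eq:monotone}.

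\medskip
\noindent{\bf Independence.} By part (c), Assumption \ref{ass:valid} cannot be weakened to conditional validity. Under that weaker condition our algorithm still controls the marginal FDR, since $\E V_n\le\E A_n\le\alpha\E[R_n\vee1]$ by Lemma \ref{lem:budget} below.

\section{Proof of Theorem \ref{thm:main}}
We begin with the intuition. Proposals near $q^*$ earn about as much budget as they spend. Over $n$ rounds, their fluctuations and the tightening remove $O(\sqrt n)$ from the queue. Each closed cycle puts back a constant, so $O(\sqrt n)$ closed cycles suffice.

For the FDR, the number of false discoveries exceeds the total charge by at most a supermartingale $M_n$ of size about $\sqrt{A_n}$. Without monotone levels, $M_n$ may be positively correlated with $1/R_n$. We bound $M_n/R_n$ by a quadratic in $M_n$ whose coefficient depends only on the monotone count $S_n$. The expectation of that quadratic is what the tightening pays for.

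\subsection{Disagreement Bound}\label{sec:disagree}
Let $N_n=\#\{t\le n:\alpha_t\ne b_t(x_t)\}$ be the number of overridden proposals. For the default learner, the triangle inequality gives
\begin{equation}
\mathcal D(n)\le\underbrace{\E N_n}_{\text{overrides}}+\underbrace{\sum_{t\le n}\E|G(b_t)-G(q^*)|}_{\text{learning}}+\underbrace{\E\left|\mathcal R_n^{\rm off}\,\triangle\,\{t\le n:p_t\le q^*\}\right|}_{\text{offline fluctuation}}. \label{eq:decomp}
\end{equation}
The next two lemmas control the first term. They are proved in Appendices \ref{app:cycles} and \ref{app:override}. Let $\Delta_i$ be the length of cycle $i$.

\begin{lemma}\label{lem:cycles}
Under Assumption \ref{ass:iid}, the $\Delta_i$ are i.i.d.\ with all moments finite, and $\Delta_i$ is independent of the history before cycle $i$. Their mean $\mu$ satisfies $\mu G(q^*)>1$.
\end{lemma}

For a function $b$ from contexts to $[0,1/2]$, define its discovery rate and its mean charge by
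$$r(b)=\Pp(p_1\le b(x_1)),\qquad w(b)=\frac{\E[b(x_1)\I(p_1\ge\lambda)]}{1-\lambda}.$$

\begin{lemma}\label{lem:override}
Under Assumption \ref{ass:iid} and with any learner, $\E N_n\le C(\sqrt n+e_n)$, where
$$e_n=\sum_{t\le n}\E\left[\big(w(b_t)-\alpha r(b_t)\big)^++\big(G(q^*)-r(b_t)\big)^+\right].$$
The constant depends only on $\alpha$, an upper bound on $\E\Delta_0^4$, and a lower bound on $\mu G(q^*)-1$.
\end{lemma}

For the default learner, $r(b_t)=G(b_t)$ and $w(b_t)=\pi b_t$. Since $\pi q^*\le\alpha G(q^*)$, Lemma \ref{lem:baseline} shows that $e_n$ and the learning term are both at most $C\sum_{t\le n}\E|b_t-q^*|\le C\sqrt n$. The same lemma bounds the last term of \eqref{eq:decomp}. This proves part (a).

For $G_\theta$ with $\theta\in[1/4,3/4]$, the cycle length is stochastically largest at $\theta=1/4$. The positive quantity $\mu G(q^*)-1$ and the constants in Appendix \ref{app:baseline} are continuous in $\theta$. Hence the bound is uniform on this family.

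\subsection{FDR Bound}
We use one pathwise lemma and one probabilistic lemma, proved in Appendices \ref{app:budget} and \ref{app:moments}.

\begin{lemma}\label{lem:budget}
The count $S_n$ is a nonincreasing function of each $p$-value. For every input and every learner, $R_n\ge S_n$, and
\begin{enumerate}[label=(\roman*)]
\item if $S_n<i_0$, then $R_n=S_n$ and $A_n\le a(S_n+1)$;
\item if $S_n\ge i_0$, then $A_n\le B(R_n,S_n)$.
\end{enumerate}
\end{lemma}

Let $M_n=\sum_{t\le n,\ t\text{ null}}\big(\I(p_t\le\alpha_t)-c_t\big)$, so that $V_n\le A_n+M_n$.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{ass:valid}, for any learner and any nonincreasing $\varphi:\{0,1,\dots\}\to[0,\infty)$,
$$\E[M_n\,\varphi(S_n)]\le0\qquad\text{and}\qquad\E\left[(M_n^+)^2\varphi(S_n)\right]\le2\,\E[A_n\,\varphi(S_n)].$$
\end{lemma}

Put $\varphi_0(i)=\I(i<i_0)/(i\vee1)$. If $S_n<i_0$, then $M_n/(R_n\vee1)=M_n\varphi_0(S_n)$. If $S_n\ge i_0$, then the arithmetic-geometric mean inequality and $S_n\le R_n$ give
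$$\frac{M_n}{R_n}\le\frac{g(S_n)(M_n^+)^2}2+\frac1{2g(S_n)R_n^2}\le\frac{g(S_n)(M_n^+)^2}2+\frac12\sqrt{\frac\alpha{R_n}}.$$
Both $\varphi_0$ and $g$ are nonincreasing. Applying the first inequality of Lemma \ref{lem:moments} to $\varphi_0$ and the second to $g$, we obtain
\begin{equation}
\FDR(n)\le\E\Bigg[\frac{A_n}{R_n\vee1}+\underbrace{A_n\,g(S_n)+\frac{\I(S_n\ge i_0)}2\sqrt{\frac\alpha{R_n\vee1}}}_{\text{tightening}}\Bigg]. \label{eq:master}
\end{equation}
It remains to check that the integrand is at most $\alpha$ on every path. If $S_n\ge i_0$, this is the inequality $A_n\le B(R_n,S_n)$ rearranged. If $S_n<i_0$, Lemma \ref{lem:budget}(i) bounds the integrand by
$$2a+a\,i_0\,g(i_0)=2a+\frac a{\sqrt{\alpha i_0}}\le\frac{5a}2<\alpha.$$
This proves part (b). \hfill$\square$

\section{Conclusions and Extensions}
For independent $p$-values, FDR control in every round is compatible with reproducing BH on all but $O(\sqrt n)$ decisions of an i.i.d.\ stream, and this order is optimal. Our lower bounds concern which hypotheses are rejected. We have not determined whether the {\em number} of discoveries can be matched more closely. We end with an extension in which the learner uses the contexts.

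\medskip
\noindent{\bf Context-Dependent Levels:} Let $\mathcal T$ be a countable class of functions from contexts to $[0,1/2]$ that contains the rational constants in this interval. Suppose that the sets $\{(x,p):p\le b(x)\}$, $b\in\mathcal T$, have VC dimension $d<\infty$. The best feasible discovery rate in the class is
$$r^*=\sup\{r(b):b\in\mathcal T,\ w(b)\le\alpha r(b)\}.$$
An oracle needs the joint law of $(x_t,p_t)$ to attain it. Our learner maximizes the empirical discovery rate over all rules that are plausibly feasible.

\begin{theorem}\label{thm:context}
With the learner of Appendix \ref{app:context}, the algorithm satisfies \eqref{eq:fdr} under Assumption \ref{ass:valid}. Under Assumption \ref{ass:iid}, it satisfies $\E R_n\ge nr^*-C\sqrt{n(d+\log n)}$ for every $n$, where $C$ depends only on $G$, $\alpha$ and $\lambda$.
\end{theorem}

\appendix
\section{Summary of Notation}\label{app:notation}
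\begin{center}
\begin{tabular}{|c|l|}\hline
$\alpha_t,\ \ell_t,\ b_t$&Actual level, shadow level and proposal in round $t$\\\hline
$R_n,\ V_n,\ S_n$&Numbers of discoveries, false discoveries and shadow discoveries\\\hline
$c_t,\ A_n$&Charge in round $t$ and total charge by round $n$\\\hline
$B(r,i),\ Q_i$&Tightened budget and its unspent part at the start of cycle $i$\\\hline
$a,\ i_0,\ g(i)$&$\alpha/3$, $\lceil4/\alpha\rceil$ and $\alpha^{-1/2}(i\vee i_0)^{-3/2}$\\\hline
$\hat q_n,\ q^*$&Offline threshold and its population version\\\hline
$\Delta_i,\ \mu$&Length of cycle $i$ and its mean\\\hline
$r(b),\ w(b)$&Discovery rate and mean charge of a rule $b$\\\hline
\end{tabular}
\end{center}

\section{Proof of Lemma \ref{lem:baseline}}\label{app:baseline}
The function $f(u)=\alpha G(u)-\pi u$ is concave and is positive for small $u>0$. Hence $q^*>0$, and $f>0$ on $(0,q^*)$. By concavity, every chord of $G$ with an endpoint at $q^*$ has slope between $0$ and $G(q^*)/q^*$. This gives the Lipschitz bound.

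Let $\kappa=2f(q^*/2)/q^*>0$. Concavity gives $f(u)\ge\kappa(q^*-u)$ on $[q^*/2,q^*]$. If $q^*<\bar u$, then $f(q^*)=0$, and concavity also gives $f(u)\le-\kappa(u-q^*)$ for $u\ge q^*$.

Put $\xi=\|\hat G_n-G\|_\infty+|\hat\pi_n-\pi|$. The Dvoretzky--Kiefer--Wolfowitz inequality, $\Pp(\|\hat G_n-G\|_\infty>y)\le2e^{-2ny^2}$, implies $\E\xi\le C/\sqrt n$. The function $\alpha\hat G_n(u)-\hat\pi_nu$ is within $\xi$ of $f(u)$. Therefore $\hat q_n\le q^*+\xi/\kappa$, and $\hat q_n\ge q^*-\xi/\kappa$ whenever $\xi\le f(q^*/2)$. If $\xi>f(q^*/2)$, then $|\hat q_n-q^*|\le1\le\xi/f(q^*/2)$. Thus $|\hat q_n-q^*|\le C\xi$ in all cases. Finally, the symmetric difference has size
$$n|\hat G_n(\hat q_n)-\hat G_n(q^*)|\le n\big(2\xi+|\hat q_n-q^*|/q^*\big)\le Cn\xi.$$
Taking expectations completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:cycles}}\label{app:cycles}
The shadow test restarts after each of its discoveries, and these occur at stopping times of an i.i.d.\ sequence. This gives the independence claims, and
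$$\Pp(\Delta_0>k)=\prod_{j\le k}\big(1-G(a\gamma_j)\big)\le\exp\Big(-\sum_{j\le k}G(a\gamma_j)\Big).$$
Since $\gamma_j\asymp1/(j\log^2j)$, Assumption \ref{ass:iid} implies $jG(a\gamma_j)\to\infty$. The tail therefore decays faster than every power of $k$.

We have $\sum_j\Pp(\Delta_0\ge j)G(a\gamma_j)=\sum_j\Pp(\Delta_0=j)=1$. Apply Jensen's inequality with the weights $\Pp(\Delta_0\ge j)/\mu$, which sum to one. Using $\sum_j\gamma_j=1$, we get $1/\mu\le G(a/\mu)$. Thus $u=a/\mu$ satisfies $\pi u\le u\le aG(u)<\alpha G(u)$. Also $u\le a<\bar u$. It follows that $u<q^*$, and so $G(q^*)>G(u)\ge1/\mu$. \hfill$\square$

\section{Proof of Lemma \ref{lem:override}}\label{app:override}
Let the algorithm run forever. Among the cycles that start by round $n$, let $N^{\rm cl}$ be the number of closed ones and $N^{\rm tie}$ the number of tied ones. Let
$$O=\sum_{i\ge0}\big(\Delta_i-\lfloor\sqrt i\rfloor\big)^+.$$
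Then $\E O\le C$, because $\E(\Delta_0-y)^+\le\E\Delta_0^4/y^3$ for $y>0$. A proposal can be overridden only in a closed cycle, in a tied cycle, or after the end of a window. Whether cycle $i$ starts by round $n$, and its type, are decided before it begins. Hence
\begin{equation}
\E N_n\le\mu\,\E N^{\rm cl}+\mu\,\E N^{\rm tie}+\E O. \label{eq:wald}
\end{equation}

\noindent{\bf Fluctuations.} Let $\mathcal W$ be the set of window rounds, and note that $\{t\in\mathcal W\}\in\mathcal F_{t-1}$. Let $\tilde r_t=\I(p_t\le b_t(x_t))$ and $\tilde w_t=b_t(x_t)\I(p_t\ge\lambda)/(1-\lambda)$. Both lie in $[0,1]$, and their means given $\mathcal F_{t-1}$ are $r(b_t)$ and $w(b_t)$. With $r_0=G(q^*)$, define
\begin{gather*}
U_1=\max_{0\le\tau\le n}\sum_{t\le\tau,\ t\in\mathcal W}(\tilde w_t-\alpha\tilde r_t),\qquad U_2=\max_{0\le\tau\le n}\sum_{t\le\tau,\ t\in\mathcal W}(r_0-\tilde r_t),\\
U_3=\max_{0\le k\le n}\ \sum_{i<k,\ i\text{ open}}(\mu-\Delta_i).
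\end{gather*}
Split the first two sums into their conditional means and a martingale. The third sum is already a martingale in $k$. Doob's $L^2$ maximal inequality gives
\begin{equation}
\E[U_1+U_2+U_3]\le e_n+C\sqrt n. \label{eq:fluct}
\end{equation}

\noindent{\bf Tied cycles.} Suppose $N^{\rm tie}\ge1$. Let $k$ be the last tied cycle that starts by round $n$. Let $m$ be the number of open cycles before it, and $\mathcal W'$ the set of window rounds before it. Then $|\mathcal W'|\ge\mu m-U_3-O$.

Exactly $k$ discoveries precede cycle $k$, and the $k-m$ earlier closed cycles account for one each. Since $\alpha_t\ge b_t(x_t)$ in windows,
$$m\ge\sum_{t\in\mathcal W'}\tilde r_t\ge r_0|\mathcal W'|-U_2\ge r_0\mu m-U_2-U_3-O.$$
By Lemma \ref{lem:cycles}, $r_0\mu>1$. Therefore
\begin{equation}
N^{\rm tie}\le m+1\le1+\frac{U_2+U_3+O}{r_0\mu-1}. \label{eq:ties}
\end{equation}

\noindent{\bf Closed cycles.} Now let $k$ be the last closed cycle that starts by round $n$. If $k<i_0$, then $N^{\rm cl}\le i_0$. Otherwise, let $R$ and $A$ be the number of discoveries and the total charge before cycle $k$. We bound $\alpha R-A$ from both sides.

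Each earlier closed cycle adds at least $\alpha-a$ to $\alpha R-A$. An open cycle that is neither tied nor longer than its window adds exactly the sum of $\alpha\tilde r_t-\tilde w_t$ over its window. Any other open cycle adds at least this sum minus $2a$, because its shadow levels sum to at most $a$ and $1/(1-\lambda)\le2$. There are at most $N^{\rm tie}+O$ such cycles, and $2a\le1$. Hence
\begin{equation}
\alpha R-A\ge\frac{2\alpha}3(N^{\rm cl}-1)-U_1-N^{\rm tie}-O. \label{eq:lowerdrift}
\end{equation}

Since cycle $k$ is closed, $Q_k<\sqrt n+1$. From $R-R^2g(k)\le(1/R+g(k))^{-1}\le R$ we get
$$\alpha R-B(R,k)\le\tfrac12\sqrt{\alpha R}+\sqrt{\alpha R}\,(R/k)^{3/2}.$$
Let $Z=\sup_{j\ge1}j^{-1}\sum_{i<j}\Delta_i$. There is at most one discovery per round, so $R\le n$ and $R/k\le Z$. Thus
\begin{equation}
\alpha R-A=Q_k+\alpha R-B(R,k)\le1+\sqrt n\,\big(2+Z^{3/2}\big). \label{eq:upperdrift}
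\end{equation}
Moreover $\E Z^{3/2}\le C$, because
$$\E\sup_{j\ge1}\Big(\frac1j\sum_{i<j}\Delta_i-\mu\Big)^4\le\sum_{j\ge1}\E\Big(\frac1j\sum_{i<j}\Delta_i-\mu\Big)^4\le\sum_{j\ge1}\frac C{j^2}.$$
Combining \eqref{eq:fluct}--\eqref{eq:upperdrift} gives $\E N^{\rm cl}+\E N^{\rm tie}\le C(\sqrt n+e_n)$. The lemma follows from \eqref{eq:wald}. \hfill$\square$

\section{Proof of Lemma \ref{lem:budget}}\label{app:budget}
Let $p'_t\le p_t$ for all $t$. Suppose every shadow discovery before round $t$ under $p$ is also one under $p'$. The last shadow discovery is then at least as recent under $p'$. Since $\gamma_j$ is decreasing, $\ell'_t\ge\ell_t$, so the inclusion extends to round $t$. By induction, $S_n$ is nonincreasing in the $p$-values.

Next, suppose cycle $i$ starts with at least $i$ discoveries. If it is open and not tied, it starts with at least $i+1$. In any other cycle $\alpha_t\ge\ell_t$ throughout, so the shadow discovery that ends the cycle is an actual discovery. Hence $R_n\ge S_n$ always. All cycles with $i<i_0$ are closed, and a closed cycle is charged at most $a$. This gives (i).

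For (ii), write $B(r,i)=v(r)\,h(r,1/g(i))$, where
$$v(r)=\alpha-\tfrac12\sqrt{\alpha/r},\qquad h(y,z)=\Big(\frac1y+\frac1z\Big)^{-1}=\min_{s\in[0,1]}\big\{s^2y+(1-s)^2z\big\}.$$
For $r\ge i_0$, the function $v$ is increasing and at least $3\alpha/4$. The function $h$ is increasing in each argument and superadditive. In particular, $B$ is increasing in each argument. For $i\ge i_0$ we have $1/g(i+1)-1/g(i)\ge\frac32\sqrt{\alpha i}\ge3$, so
\begin{equation}
B(r+1,i+1)\ge B(r,i)+\frac{3\alpha}4\,h(1,3)=B(r,i)+\frac{9\alpha}{16}. \label{eq:slater}
\end{equation}

We claim that $Q_i\ge a$ for every cycle $i\ge i_0$ that is reached. Since $1/g(i_0)\ge2i_0$, we have $B(i_0,i_0)\ge\alpha i_0/2$. Hence $Q_{i_0}\ge\alpha i_0/2-ai_0\ge a$. Now suppose $Q_i\ge a$.
\begin{itemize}[leftmargin=*]
\item If cycle $i$ is closed, it is charged at most $a\le Q_i$. If it ends, \eqref{eq:slater} gives $Q_{i+1}\ge Q_i+9\alpha/16-a\ge a$.
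\item If cycle $i$ is open, it is charged at most $\sqrt i+a\le Q_i$, because $c_t\le1$ in the window. If it ends, monotonicity of $B$ gives $Q_{i+1}\ge1-a\ge a$.
\end{itemize}
This proves the claim. It also shows that during cycle $i\ge i_0$, the total charge never exceeds the budget computed at the start of that cycle. That budget is at most $B(R_n,S_n)$ for every round $n$ of the cycle. The only other round with $S_n\ge i_0$ is the last round of cycle $i_0-1$, where (ii) follows from $Q_{i_0}\ge0$. \hfill$\square$

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}
Condition on the contexts, the set of nulls and the internal randomness. Fix a null $t\le n$, and condition also on all $p_s$ with $s\ne t$. By Assumption \ref{ass:valid}, $p_t$ is still stochastically at least as large as a uniform variable. The quantities $\alpha_t$, $\lambda_t$ and $M_{t-1}$ are now constants. Define
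\begin{gather*}
c(u)=\frac{\alpha_t\I(u\ge\lambda_t)}{1-\lambda_t},\qquad f_1(u)=\I(u\le\alpha_t)-c(u),\\
f_2(u)=\big((M_{t-1}+f_1(u))^+\big)^2-(M_{t-1}^+)^2-2c(u).
\end{gather*}
Both $f_1$ and $f_2$ are nonincreasing. We have $\int_0^1c=\alpha_t$ and $\int_0^1f_1=0$. Since $\alpha_t\le1/2\le1-\lambda_t$,
$$\int_0^1f_1^2\le\alpha_t+\frac{\alpha_t^2}{1-\lambda_t}\le2\alpha_t.$$
The inequality $((y+z)^+)^2\le(y^++z)^2$ now gives $\int_0^1f_2\le0$. By stochastic dominance, $\E f_k(p_t)\le0$ for $k=1,2$.

By Lemma \ref{lem:budget}, $\varphi(S_n)$ is a nonnegative nondecreasing function of $p_t$. A nonincreasing and a nondecreasing function of the same real random variable have nonpositive covariance. Therefore
$$\E[f_k(p_t)\varphi(S_n)]\le\E[f_k(p_t)]\,\E[\varphi(S_n)]\le0,\qquad k=1,2.$$
Remove the conditioning on the other $p$-values and sum over the null $t\le n$. The terms $f_1(p_t)$ sum to $M_n$. The terms $f_2(p_t)$ telescope to $(M_n^+)^2-2\sum_{t\le n,\ t\text{ null}}c_t$, which is at least $(M_n^+)^2-2A_n$. Both inequalities follow. \hfill$\square$

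\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{All online procedures}
For $\lambda=0$ we have $\hat q_n=\alpha\hat G_n(\hat q_n)$ and $q^*=\alpha G(q^*)$, with $0<G(q^*)<1$. Concavity and strict monotonicity give $G'(q^*)>0$, and Appendix \ref{app:baseline} gives $1-\alpha G'(q^*)\ge\kappa>0$.

Subtract the two fixed-point equations. By Donsker's theorem \cite{VW96}, $\sqrt n(\hat G_n-G)$ converges weakly in the uniform norm to a Gaussian process with continuous paths. Together with Lemma \ref{lem:baseline}, this yields
$$\sqrt n(\hat q_n-q^*)=\frac{\alpha\sqrt n\,(\hat G_n(q^*)-G(q^*))}{1-\alpha G'(q^*)}+\zeta_n=Y_n+Y'_n+\zeta_n,\qquad\zeta_n\to0\text{ in probability}.$$
Here $Y_n$ collects the terms with $t\le n/2$, and $Y'_n$ collects the others. Each converges to a nondegenerate centered normal variable, and $Y'_n$ is independent of $\mathcal F=\mathcal F_{\lfloor n/2\rfloor}$.

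Choose $K$ and then $\delta>0$ such that, for large $n$, $\Pp(|Y_n|\le K)\ge3/4$ and each of $\{Y'_n>K+2\}$ and $\{Y'_n<-K-2\}$ has probability at least $2\delta$. Let $J=\{t\le n/2:|p_t-q^*|\le n^{-1/2}\}$. Its size is binomial with mean $(1+o(1))G'(q^*)\sqrt n$. For large $n$, with probability at least $1/2$ we therefore have
$$|Y_n|\le K,\qquad\Pp(|\zeta_n|>1\mid\mathcal F)\le\delta,\qquad|J|\ge G'(q^*)\sqrt n/2.$$
On this event, given $\mathcal F$, BH rejects all of $J$ with probability at least $\delta$ and none of $J$ with probability at least $\delta$. The online decisions on $J$ are $\mathcal F$-measurable. Hence $\mathcal D(n)\ge\delta G'(q^*)\sqrt n/4$, which proves (a).

\subsection{Monotone wealth rules}
The idea is to weaken the signal slowly. An accurate rule cannot react to a small recent change, and a monotone rule cannot use the stronger past as a reason to lower its level. The rule then overspends at every step.

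For $G_\theta$, the BH threshold is $q(\theta)=(\alpha\theta/(1-\alpha+\alpha\theta))^2$. Its derivative is at least some $c_0>0$ on $[1/4,3/4]$. The tangent to the concave function $f_\theta(u)=\alpha G_\theta(u)-u$ at $q(\theta)$ gives
\begin{equation}
f_\theta(u)\le\kappa_\theta\,(q(\theta)-u),\qquad\kappa_\theta=\frac{1-\alpha+\alpha\theta}2\in\Big[\frac14,\frac12\Big]. \label{eq:tangent}
\end{equation}
Write $\Pp_\theta$ and $\E_\theta$ for the i.i.d.\ law and its expectation. The density of $G_\theta$ is at least $1/4$, so Lemma \ref{lem:baseline} gives
\begin{equation}
\Lambda:=\sup_{\theta\in[1/4,3/4]}\sum_{t\le n}\E_\theta|\alpha_t-q(\theta)|\le4\sup_{\theta\in[1/4,3/4]}\mathcal D_\theta(n)+C\sqrt n. \label{eq:Lambda}
\end{equation}

\noindent{\bf A decreasing signal.} Let $m=\lfloor n^{2/3}(\log n)^{-1/3}\rfloor$, $\eta=m/n$ and $K=\lfloor n/(2m)\rfloor$. For large $n$,
$$m\eta^2\le1/\log n\le1,\qquad\eta\le1/8,\qquad1/4\le K\eta\le1/2.$$
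Put $\theta_k=3/4-k\eta$ and $q_k=q(\theta_k)$ for $0\le k\le K$. Let $I_l=\{(l-1)m+1,\dots,lm\}$. For each shift $j\in\{0,\dots,K-1\}$, let $\Pp^j$ be the following law of independent $p$-values. The first $jm$ have distribution $G_{\theta_0}$, and those in $I_{j+k}$ have distribution $G_{\theta_k}$, for $k=1,\dots,K$. The stream ends at round $(j+K)m\le n$.

\medskip
\noindent{\bf The drift in one block.} Fix $t\in I_{j+k}$ with $k\ge1$. Let $\Pp'$ be the law that uses $G_{\theta_{k-1}}$ before this block and $G_{\theta_k}$ within it. The $p$-values before the block are stochastically smaller under $\Pp^j$ than under $\Pp'$. Monotonicity of the rule therefore gives $\E^j\alpha_t\ge\E'\alpha_t$.

Up to the end of the block, the likelihood ratio $L=d\Pp'/d\Pp_{\theta_{k-1}}$ is a product of $m$ independent factors in $[1-4\eta,1+4\eta]$. The logarithm of each factor lies in $[-8\eta,8\eta]$. Its mean under $\Pp'$ is at most $16\eta^2$, since relative entropy is at most $\chi^2$-divergence. Hoeffding's inequality gives
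$$\Pp'(\log L>28)\le\exp\Big(-\frac{12^2}{128\,m\eta^2}\Big)\le\frac1n.$$
Thus $\E'|\alpha_t-q_{k-1}|\le e^{28}\,\E_{\theta_{k-1}}|\alpha_t-q_{k-1}|+1/n$. By \eqref{eq:tangent} and $q_{k-1}-q_k\ge c_0\eta$,
\begin{equation}
\E^jf_{\theta_k}(\alpha_t)\le\kappa_{\theta_k}(q_k-\E'\alpha_t)\le-\frac{c_0\eta}4+e^{28}\,\E_{\theta_{k-1}}|\alpha_t-q_{k-1}|+\frac1n. \label{eq:block}
\end{equation}

\noindent{\bf Summing the drift.} When $p_t$ has distribution $G_\theta$, the conditional mean increment of $\alpha R_t-\sum_{s\le t}\alpha_s$ is $f_\theta(\alpha_t)$. By \eqref{eq:monotone}, this process never falls below $-\alpha$. By \eqref{eq:tangent}, the first $jm$ rounds add at most $\Lambda$ in expectation. Summing \eqref{eq:block} over the remaining $Km$ rounds gives
$$-\alpha\le\Lambda-\frac{c_0m}{16}+1+e^{28}\sum_{k=1}^K\ \sum_{t\in I_{j+k}}\E_{\theta_{k-1}}|\alpha_t-q_{k-1}|.$$
Now average over the $K$ shifts. For fixed $k$ the blocks $I_{j+k}$ are disjoint, so the inner sum averages to at most $\Lambda/K$. Hence $(1+e^{28})\Lambda\ge c_0m/16-2$. Since $\sqrt n=o(m)$, \eqref{eq:Lambda} proves (b).

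\subsection{Conditionally valid $p$-values}
The procedure rejects with positive probability under $G_{1/2}$, which has a density. So for some $m$, it makes a rejection among $m$ independent uniform $p$-values with probability $\delta>0$. Choose $\theta>0$ so small that $\delta+(1-\delta)(1-\theta)\alpha>\alpha$.

Let the first $m$ hypotheses be nulls with independent uniform $p$-values. Label each later hypothesis null independently with probability $1-\theta$. If a rejection occurs in the first $m$ rounds, set all later $p$-values to one. Otherwise draw them independently, uniformly for nulls and with distribution function $\sqrt u$ for non-nulls. For every choice of labels, the null $p$-values are conditionally valid.

In the first case, $V_n/R_n=1$ for all $n\ge m$. Restricted to the second case, the law of the $p$-values has density at most $(1-\theta)^{-m}$ with respect to $\Pp_\theta$. By the hypothesis and Lemma \ref{lem:baseline}, $\mathcal R_n$ then differs from $\{t\le n:p_t\le q(\theta)\}$ in $o(n)$ places, in probability. The law of large numbers shows that in this case $V_n/(R_n\vee1)$ converges in probability to
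$$\frac{(1-\theta)q(\theta)}{G_\theta(q(\theta))}=(1-\theta)\alpha.$$
Averaged over the labels, $\FDR(n)$ therefore converges to $\delta+(1-\delta)(1-\theta)\alpha>\alpha$. So \eqref{eq:fdr} fails for some $n$ and some fixed labels, which proves (c). \hfill$\square$

\section{Context-Dependent Levels}\label{app:context}
Let $\hat r_t(b)$ and $\hat w_t(b)$ be the empirical versions of $r(b)$ and $w(b)$ from the first $t$ rounds. We use the following standard bound \cite[Theorems 2.6.7 and 2.14.1]{VW96}. For a countable class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $d$, the expected supremum of the differences between empirical and true means on $t$ i.i.d.\ samples is at most a universal constant times $\sqrt{d/t}$.

Both $\{\I(p\le b(x))\}_{b\in\mathcal T}$ and $\{b(x)\I(p\ge\lambda)/(1-\lambda)\}_{b\in\mathcal T}$ are such classes. By the bounded differences inequality, there is a universal $c_1$ such that, with probability at least $1-1/t$,
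\begin{equation}
\sup_{b\in\mathcal T}\ |\hat r_t(b)-r(b)|\vee|\hat w_t(b)-w(b)|\le\beta_t:=c_1\sqrt{\frac{d+\log t}t}. \label{eq:uniform}
\end{equation}

\noindent{\bf The learner.} Set $b_1=0$, and let $b_{t+1}$ maximize $\hat r_t(b)$ over all $b\in\mathcal T$ with $\hat w_t(b)-\alpha\hat r_t(b)\le2\beta_t$. This set contains the zero function and $\hat r_t$ takes finitely many values, so a maximizer exists.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:context}.} FDR control follows from Theorem \ref{thm:main}(b). On the event \eqref{eq:uniform}, every $b\in\mathcal T$ with $w(b)\le\alpha r(b)$ is available to the learner. Hence
$$r(b_{t+1})\ge r^*-2\beta_t,\qquad w(b_{t+1})-\alpha r(b_{t+1})\le4\beta_t.$$
Every rational constant in $[0,q^*]$ is feasible, so $r^*\ge G(q^*)$. Summing over $t$ and adding the failure probabilities of \eqref{eq:uniform}, we obtain
$$e_n\le C\sqrt{n(d+\log n)},\qquad\sum_{t\le n}\E\,r(b_t)\ge nr^*-C\sqrt{n(d+\log n)}.$$
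Finally, $\E R_n\ge\sum_{t\le n}\E\,r(b_t)-\E N_n$, and Lemma \ref{lem:override} bounds $\E N_n$ by $C(\sqrt n+e_n)$. \hfill$\square$

\end{document}
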